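\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\allowdisplaybreaks

\begin{document}

\begin{center}{\Large\bf
The Gated-Service MAP/GI/1 Queue with Single Vacations:

\smallskip

Lower Bounds for Exact Transform Formulas

\smallskip

and a Solvable Non-Poisson Example

}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent
\textbf{Abstract}

\noindent
We study how far Takine's formulas for the gated-service M/GI/1 queue with single vacations can be extended to a Markovian arrival process (MAP) with $m$ phases. Let $d$ be the algebraic degree of the Perron eigenvalue of the MAP. Then $d=m$ for almost every MAP, and $d\ge2$ for all non-Poisson Markov-modulated Poisson processes and phase-type renewal processes. We show that any exact formula for the queue length generating function after $n$ vacations needs, in the worst case, at least $d+d^2+\cdots+d^n$ values of the vacation transform. When $d=m$, this is sharp within a factor $1+1/m$. If $d\ge2$ and the traffic is light, then at almost every argument near one, any fixed set of transform values that determines the stationary generating function also determines the entire vacation distribution. In the other direction, we construct a non-Poisson MAP with three phases and non-commuting matrices for which a scalar infinite-product formula holds at every stable load.

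\section{Introduction}

A single server is fed by a Markovian arrival process (MAP) with $m$ phases and representation $(\bm C,\bm D)$. The generator $\bm C+\bm D$ is irreducible with stationary vector $\bm\pi$. The arrival rate is $\lambda=\bm\pi\bm D\bm e>0$, where $\bm e$ is the column of ones. Service times and vacation lengths form independent i.i.d.\ sequences, with generic members $H$ and $V$ and Laplace-Stieltjes transforms (LSTs) $h^*(s)$ and $v^*(s)$. We take $0<\rho=\lambda\E[H]<1$ and $\E[V]<\infty$. The server works in rounds.
\begin{itemize}
\item[(i)] A round consists of the services of all customers present at its start, followed by one vacation.
\item[(ii)] If customers are waiting when a round ends, the next round begins at once. Otherwise it begins at the next arrival.
\end{itemize}
Let $Q_n$ be the number of customers at the end of the $n$th round. We start from $Q_0=0$ with an arbitrary phase distribution. We write $q_n^*(z)=\E[z^{Q_n}]$, and $\ell_E^*(z)$ for the stationary version of this probability generating function (PGF).

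For Poisson arrivals, gated queues are branching processes with immigration and are solved by iterating one scalar map \cite{Resing93,TH92}. In this way Takine \cite{Takine26} obtained $q_n^*(z)$ from $2n-1$ values of $v^*$, and $\ell_E^*(z)$ from its values along two sequences that tend to zero geometrically. For Markovian arrivals, Saffer and Telek \cite{ST10} derive functional equations and solve them numerically. Takine \cite[Section 5]{Takine26} pointed out that the matrix version of the iteration is not legitimate, and concluded that the results of \cite{VDSK11} fail in general. He also showed that the natural remedy $\bm C\bm D=\bm D\bm C$ makes the arrivals Poisson. His argument refutes one derivation, and it leaves open whether another could lead to a formula of the same size. Related equations with several recursive terms are solved by repeated substitution in \cite{ABR22,DA25}. We know of no earlier lower bound on the size of exact solutions for gated queues.

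Our answer is expressed through the degree $d$ of the Perron eigenvalue of $\bm C+w\bm D$ as an algebraic function of $w$, which is introduced in Section \ref{sec:basic}. Section \ref{sec:transient} shows that $q_n^*(z)$ requires $d+\cdots+d^n$ values of $v^*$ in the worst case, whatever operations are applied to them. The adversary argument used there is the standard one of information-based complexity \cite{TWW88}. Section \ref{sec:stationary} shows that for $d\ge2$, light traffic and almost every $z$ near one, no fixed set of values of $v^*$ determines $\ell_E^*(z)$ without determining $V$ itself. Section \ref{sec:example} gives a non-Poisson, non-commuting MAP with $d=1$ to which the scalar method does extend. Thus the hypothesis $d\ge2$ cannot be weakened to ``not Poisson.''

\section{The Perron degree and the basic recursion}\label{sec:basic}

Let $\Cp=\{s:\operatorname{Re}s>0\}$, let $\spec$ denote the spectrum, and put
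\[
\bm B(w)=-(\bm C+w\bm D),\qquad \chi(w,s)=\det(s\bm I-\bm B(w)).
\]
The matrix $e^{-\bm B(w)t}$ is the matrix PGF of the number $N(t)$ of arrivals in $(0,t]$. Hence $\spec\bm B(w)\subset\Cp$ for $|w|<1$. For $w>0$, let $\sigma_0(w)$ be the eigenvalue of $\bm B(w)$ with the smallest real part. It is real, simple and analytic in $w$, and
\[
\sigma_0(1)=0,\qquad \sigma_0'(1)=-\lambda,\qquad
-\sigma_0(w)=\lim_{t\to\infty}t^{-1}\log\E[w^{N(t)}].
\]
Since $0$ is a simple root of $\chi(1,\cdot)$, exactly one irreducible factor $\chi_0$ of $\chi$ in $\mathbb C[w,s]$ vanishes at $(1,0)$. We take it monic in $s$ and call its degree $d$ in $s$ the \emph{Perron degree}. The curve $\Gamma=\{\chi_0=0\}$ contains $(w,\sigma_0(w))$ for all $w>0$.

\begin{lemma}\label{lem:degree}
We have $d=1$ if and only if $\sigma_0(w)=\lambda-\lambda w$. Moreover:
\begin{itemize}
\item[(a)] $d\ge2$ for a Markov-modulated Poisson process whose rates are not all equal.
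\item[(b)] For a phase-type renewal process, $d$ is the degree of the denominator of the interarrival LST in lowest terms.
\item[(c)] $d=2$ for a two-phase MAP whose stationary version is not Poisson.
\item[(d)] $d=m$ for all $m$-phase MAPs outside a proper algebraic set.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:degree}. When $s$ is a simple eigenvalue of $\bm B(w)$, its spectral projection is the rank-one matrix
\[
\bm G(w,s)=\operatorname{adj}(s\bm I-\bm B(w))/\partial_s\chi(w,s).
\]
In particular, $\bm G(1,0)=\bm e\bm\pi$.

\begin{lemma}\label{lem:curve}
For all but finitely many $w$, the roots of $\chi_0(w,\cdot)$ are $d$ simple eigenvalues of $\bm B(w)$ and avoid any prescribed finite set. If a column vector $\bm u$ satisfies $\bm G(w,s)\bm u\ne\bm0$ at one point of $\Gamma$, it does so at all but finitely many points of $\Gamma$. The same holds for row vectors.
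\end{lemma}

\begin{proof}
A polynomial that is nonzero at some point of $\Gamma$ is coprime to $\chi_0$, so it has finitely many zeros on $\Gamma$. We apply this to $\partial_s\chi$, to $s-c$ for constants $c$, and to an entry of $\operatorname{adj}(s\bm I-\bm B(w))\bm u$. The coordinate $s$ is not constant on $\Gamma$, because $(1,0)\in\Gamma$ and $\bm B(0)$ is nonsingular.
\end{proof}

We next put the dynamics in a form where only scalars are substituted. For a row vector function $\bm x(s)$ that is holomorphic near $\spec\bm B$, let
\begin{equation}
\bm x[\bm B]=\frac1{2\pi i}\oint\bm x(s)(s\bm I-\bm B)^{-1}\dd s ,
\label{eq:calculus}
\end{equation}
where the contour surrounds $\spec\bm B$. For scalar $f$ we have $(f\bm x)[\bm B]=\bm x[\bm B]f(\bm B)$.

Let $\bm q_n^*(w)$ be the PGF of $Q_n$, split into a row vector by the phase at the end of the $n$th round. Let $\bm r_n(s)$ be the LST of the length of that round, split by the phase at its start. Conditioning on this length and this phase gives $\bm q_n^*(w)=\bm r_n[\bm B(w)]$. An idle period changes the phase according to $\bm P=(-\bm C)^{-1}\bm D$ and ends with one customer present. (The factor $\bm P$ should also appear in \cite[Eq.\ (31)]{Takine26}.) Therefore
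\begin{equation}
\bm r_1(s)=v^*(s)h^*(s)\bm\alpha,\qquad \bm r_{n+1}=\T\bm r_n,\qquad \T\bm x=v^*\A\bm x,
\label{eq:recursion}
\end{equation}
where $\bm\alpha$ is the phase distribution just after the first arrival and
\[
(\A\bm x)(s)=\bm x[\bm B(h^*(s))]+\bm x[\bm B(0)]\big(h^*(s)\bm P-\bm I\big).
\]

Consider the embedded chain of queue lengths and phases. A round contains no transition of the MAP with positive probability. So if the $j$th column of $\bm D$ is nonzero, state $(0,j)$ is accessible from every state. Also, $\E[N(t)]-\lambda t$ is bounded for each initial phase, which gives $\E[Q_{n+1}\mid Q_n,\text{phase}]\le\rho Q_n+c$ for a constant $c$. By Foster's criterion the chain has a unique stationary distribution, and its mean is finite. The stationary versions $\bm r$ and $\bm\ell_E^*$ of $\bm r_n$ and $\bm q_n^*$ satisfy
\begin{equation}
\bm r=\T\bm r,\qquad \bm r(0)\bm e=1,\qquad
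\bm\ell_E^*(w)=\bm r[\bm B(w)],\qquad \ell_E^*(w)=\bm\ell_E^*(w)\bm e .
\label{eq:stationary}
\end{equation}

Now fix $z\in[0,1)$ and define
\[
\Lambda_k(\bm x)=(\T^{k-1}\bm x)[\bm B(z)]\bm e,\qquad
\Phi(s)=\spec\bm B(h^*(s))\cup\spec\bm B(0),
\]
so that $q_n^*(z)=\Lambda_n(\bm r_1)$. A \emph{path} of length $k$ is a sequence $(s_1,\ldots,s_k)$ with $s_1\in\spec\bm B(z)$ and $s_{i+1}\in\Phi(s_i)$. Its \emph{end} is $s_k$. Along a path we write $w_1=z$ and $w_{i+1}=h^*(s_i)$. The path is \emph{regular} if every $s_i$ is a simple eigenvalue of $\bm B(w_i)$ and is not in $\spec\bm B(0)$. The \emph{vector} of a regular path is
\[
\bm u=\bm G(w_k,s_k)\cdots\bm G(w_1,s_1)\bm e .
\]

\begin{lemma}\label{lem:paths}
$\Lambda_k(\bm x)$ is a finite linear combination of values and derivatives of $\bm x$ at the ends of paths of length $k$. For fixed $H$, its coefficients are polynomials in values and derivatives of $v^*$ at the ends of shorter paths. If only one path of length $k$ ends at $s_k$, and it is regular with vector $\bm u$, then the terms at $s_k$ reduce to
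\[
\bm x(s_k)\bm u\prod_{i=1}^{k-1}v^*(s_i).
\]
\end{lemma}

\begin{proof}
By (\ref{eq:calculus}) and the residue theorem, $\bm x[\bm B(w)]$ and each of its derivatives in $w$ are finite combinations of values and derivatives of $\bm x$ on $\spec\bm B(w)$. A simple eigenvalue $s$ contributes $\bm x(s)\bm G(w,s)$ to $\bm x[\bm B(w)]$. The lemma follows by induction from $\Lambda_{k+1}(\bm x)=\Lambda_k(v^*\A\bm x)$.
\end{proof}

\section{Transient queue length distribution}\label{sec:transient}

We measure a formula by how much of $v^*$ it reads. A \emph{procedure} is given $\bm C$, $\bm D$, $\bm\alpha$, $n$, $z$ and the whole distribution of $H$. It learns about $V$ only by asking for values of $v^*$ or its derivatives at complex points. Each question may depend on the earlier answers, and any deterministic computation is free. The cost is the number of real numbers received, so a real point costs one and a non-real point costs two.

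Let $R_n(z,H)$ be the least worst-case cost of a procedure that returns $q_n^*(z)$ exactly for every bounded $V$. The condition $\rho<1$ is not used in this section.

\begin{theorem}\label{thm:transient}
\begin{itemize}
\item[(i)] For every $H$, $z\in[0,1)$ and $n\ge1$,
\[
R_n(z,H)\le m^n+2(m+m^2+\cdots+m^{n-1}).
\]
\item[(ii)] The following holds for all but finitely many $z\in(0,1)$. For every $n\ge1$, service time distribution $H_0$ and $\varepsilon\in(0,1)$, there is a distribution $H_1$ on $[0,1]$ such that the mixture $H=(1-\varepsilon)H_0+\varepsilon H_1$ satisfies
\[
R_n(z,H)\ge d+d^2+\cdots+d^n .
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $d=m$ the ratio of the two bounds is less than $1+1/m$. For Poisson arrivals they are $n$ and $2n-1$, so \cite[Theorem 1]{Takine26} is worst-case optimal within a factor of two.
\end{remark}

\begin{remark}
Matrix substitutions are covered. Write $v^*(\bm B(w))=\sum_k\bm V(k)w^k$. For a real $m\times m$ matrix $\bm X$, the entries of $\sum_k\bm V(k)\bm X^k$ are linear combinations of the entries of $v^*(-\bm C\otimes\bm I-\bm D\otimes\bm X)$, which costs at most $m^2$. Hence, if $d\ge2$, no formula that reads $V$ through polynomially many such substitutions is valid for all $z$, $n$, $H$ and $V$, however its factors are ordered or corrected.
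\end{remark}

The proof uses the class $\mathcal U$ of distributions on $[0,1]$ with a continuous and strictly positive density.

\begin{lemma}\label{lem:perturb}
Take a distribution in $\mathcal U$ with LST $f$, and a finite list of numbers $f^{(j)}(s)$, $(s,j)\ne(0,0)$, whose index set is closed under conjugation of $s$. Any sufficiently small conjugate-symmetric change of the list can be realized within $\mathcal U$. In particular, a conjugation-closed part of the list can be moved, with the rest fixed, so that finitely many given nonzero polynomials in that part do not vanish.
\end{lemma}

\begin{proof}
The functions $x^je^{-sx}$, including the constant, are linearly independent on $[0,1]$. So there is a real continuous function with integral zero that produces the prescribed change and depends linearly on it. We add this function to the density. For the last claim, a nonzero polynomial cannot vanish on an open set of conjugate-symmetric lists, because passing from $(\tau,\bar\tau)$ to $(\operatorname{Re}\tau,\operatorname{Im}\tau)$ is an invertible linear change of variables.
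\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transient}]
(i) In this part, spectra are multisets and vanishing is counted with multiplicity. For a multiset $M$, let $\Psi(M)$ be the sum of the multisets $\spec\bm B(h^*(s))$, $s\in M$.

If $\bm x$ vanishes on $\Psi(M)$ and on $\spec\bm B(0)$, then $\A\bm x$ vanishes on $M$. Indeed, let $s_0$ have multiplicity $j$ in $M$, and put $w_0=h^*(s_0)$. Then $\bm x=\chi(w_0,\cdot)^j\tilde{\bm x}$ with $\tilde{\bm x}$ holomorphic. The Cayley-Hamilton theorem gives
\[
\bm x[\bm B(w)]=\tilde{\bm x}[\bm B(w)]\,\chi(w_0,\bm B(w))^j=O(|w-w_0|^j),
\qquad \bm x[\bm B(0)]=\bm0 .
\]

Put $M_k^w=\Psi^{k-1}(\spec\bm B(w))$, which has $m^k$ elements. Let $\tilde v$ be a Hermite interpolation polynomial of $v^*$ on the multisets $M_k^z$ ($k\le n$) and $M_k^0$ ($k\le n-1$). They are closed under conjugation, so $\tilde v$ is obtained at the stated cost. Define $\tilde{\bm r}_i$ by (\ref{eq:recursion}) with $\tilde v$ in place of $v^*$. Then
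\[
\bm r_{i+1}-\tilde{\bm r}_{i+1}=(v^*-\tilde v)\A\bm r_i+\tilde v\A(\bm r_i-\tilde{\bm r}_i).
\]
By induction, $\bm r_i-\tilde{\bm r}_i$ vanishes on $M_k^z$ for $k\le n+1-i$ and on $M_k^0$ for $k\le n-i$. Taking $i=n$ yields $q_n^*(z)=\tilde{\bm r}_n[\bm B(z)]\bm e$.

\smallskip
(ii) Call a path \emph{principal} if $(w_i,s_i)\in\Gamma$ for every $i$. Let $Z_k$ be the set of ends of all paths of length at most $k$, with $Z_0=\emptyset$. It is finite and closed under conjugation. The paths of length at most $k$ depend on $H$ only through the values of $h^*$ on $Z_{k-1}$. We show by induction on $k$ that $H_1\in\mathcal U$ can be chosen with the following property.
\begin{itemize}
\item[$(\mathrm P_k)$] For each $j\le k$ there are $d^j$ principal paths of length $j$. Each is regular, its vector satisfies $\bm\alpha\bm u\ne0$, and no other path of length at most $k$ has the same end.
\end{itemize}
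Since $\bm G$ has rank one, $\bm\alpha\bm G\bm u\ne0$ whenever $\bm\alpha\bm G\ne\bm0$ and $\bm G\bm u\ne\bm0$. Thus Lemma \ref{lem:curve} and $\bm G(1,0)=\bm e\bm\pi$ give $(\mathrm P_1)$ for all but finitely many $z$.

Assume $(\mathrm P_k)$. We keep $h^*$ fixed on $Z_{k-1}$ and use Lemma \ref{lem:perturb} to move the values $w_s=h^*(s)$, $s\in Z_k\setminus Z_{k-1}$, so that three conditions hold.
\begin{itemize}
\item[(a)] If $s$ ends a principal path with vector $\bm u$, the roots $t$ of $\chi_0(w_s,\cdot)$ are $d$ simple eigenvalues of $\bm B(w_s)$ outside $Z_k\cup\spec\bm B(0)$, and $\bm\alpha\bm G(w_s,t)\bm u\ne0$.
\item[(b)] No eigenvalue of $\bm B(w_s)$ is the end of a principal path of length at most $k$.
\item[(c)] For $s\ne s'$, the polynomials $\chi_0(w_s,\cdot)$ and $\chi(w_{s'},\cdot)$ have no common root.
\end{itemize}
Condition (a) excludes finitely many $w_s$ by Lemma \ref{lem:curve}, because $\bm G(w_k,s_k)\bm u=\bm u\ne\bm0$ at the last point of the path. Condition (b) also excludes finitely many $w_s$, because $\chi(0,t)\ne0$ for each such end $t$. Condition (c) asks that a resultant be nonzero. This resultant is a nonzero polynomial, as we see from Lemma \ref{lem:curve} by putting $w_{s'}=0$.

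By (a) and (c), each principal path of length $k$ has $d$ principal extensions with all the required properties. It remains to check that no path of length $k+1$ ends at an older principal end $t$. By (b) and regularity, the $k$th point $s$ of such a path would lie in $Z_{k-1}$. So $s$ would also end a path of length less than $k$. Appending $t$ to the latter gives the principal path to $t$, by $(\mathrm P_k)$. Then $s$ is a principal end reached by paths of two different lengths, contrary to $(\mathrm P_k)$. This proves $(\mathrm P_{k+1})$.

Having reached $(\mathrm P_n)$, we perturb $H_1$ once more to make $h^*$ nonzero on $Z_n\setminus Z_{n-1}$. By Lemma \ref{lem:paths}, $q_n^*(z)$ is a polynomial $F$ in values and derivatives of $v^*$ on $Z_n$. For a principal path of length $n$, the only monomial of $F$ that contains $v^*(s_n)$ is
\[
h^*(s_n)\,\bm\alpha\bm u\prod_{i=1}^nv^*(s_i),
\]
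and its coefficient is nonzero. Thus $\partial F/\partial v^*(t)$ is a nonzero polynomial for each of the $d+\cdots+d^n$ principal ends $t$. By Lemma \ref{lem:perturb}, there is a vacation distribution in $\mathcal U$ at which all these polynomials are nonzero.

Run an exact procedure on this distribution. Suppose that for some principal end $t$ it asks for neither $v^*(t)$ nor $v^*(\bar t)$. We change these values by $\tau$ and $\bar\tau$, with $\tau$ real if $t$ is real. We keep fixed all other variables of $F$ and all answers that the procedure received. Its output stays the same, whereas $F$ changes for a suitable small $\tau$, a contradiction. Hence every principal end or its conjugate is queried, which costs at least $d+\cdots+d^n$.
\end{proof}

\section{Stationary queue length distribution}\label{sec:stationary}

A stationary formula reads infinitely many values of $v^*$ even for Poisson arrivals, so we need a different measure. Fix the MAP, $H$ and $z$. We call $S\subset\Cp$ \emph{sufficient} if any two vacation distributions with finite means whose LSTs agree on $S$ give the same $\ell_E^*(z)$. We call $S$ a \emph{uniqueness set} if any two such distributions are equal.

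\begin{lemma}\label{lem:blaschke}
A set of positive numbers with a finite sum is not a uniqueness set.
\end{lemma}

This is a variant of the classical Blaschke construction, and we prove it in Appendix \ref{app:blaschke}. The formula of \cite[Theorem 4]{Takine26} reads $v^*$ on a set of this kind. For Poisson arrivals, therefore, some sufficient sets are not uniqueness sets.

\begin{theorem}\label{thm:stationary}
Suppose that $d\ge2$. There is $\varepsilon>0$, depending only on the MAP, with the following property. For every service time distribution with $0<\E[H]<\varepsilon$ and almost every $z\in(1-\varepsilon,1)$, each sufficient set is a uniqueness set. In particular, $\ell_E^*(z)$ is then not a function of the values of $v^*$ along finitely many fixed positive sequences that tend to zero geometrically.
\end{theorem}

The idea is to differentiate $\ell_E^*(z)$ with respect to the vacation distribution. From the derivative we isolate infinitely many paths whose ends accumulate inside $\Cp$. We first set up the spaces in which this is done.

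Let $\mathcal E$ be the set of nonzero points of $\spec\bm B(1)\cup\spec\bm B(0)$. Choose $\delta>0$ so that the closed discs of radius $2\delta$ about the points of $\mathcal E\cup\{0\}$ are disjoint, and those about $\mathcal E$ lie in $\Cp$. Let $\Delta$ be the union of the open discs of radius $2\delta$ about $\mathcal E$, and $\Delta'$ the union of the closed discs of radius $\delta$ about $\mathcal E$. Put
\[
\Omega_0=\{s\in\Cp:|s|<2\delta\},\qquad\Omega=\Omega_0\cup\Delta,\qquad
U=\{w:|w|<1,\ |1-w|<\eta\}.
\]
We choose $\eta\in(0,1)$ so small that the following facts hold; they come from the Puiseux expansions of the eigenvalues at $w=1$ \cite[Chapter II]{Kato}.
\begin{itemize}
\item On the disc $|1-w|\le\eta$, the eigenvalue $\sigma_0(w)$ and its projection $\bm G_0(w)$ are holomorphic, and $|\sigma_0(w)|\le2\lambda|1-w|<\delta$. All other eigenvalues are within $\delta/2$ of $\mathcal E$.
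\item On $U$, the other eigenvalues are given by finitely many holomorphic functions $\sigma_a$ ($a\ge1$), no two of which agree at any point. Each is either a constant $\gamma_a\in\mathcal E$ or has the form
\begin{equation}
\sigma_a(w)=\gamma_a+\beta_a(1-w)^{\kappa_a}(1+\epsilon_a(w)),
\qquad\gamma_a\in\mathcal E,\quad\beta_a\ne0,\quad\kappa_a\ge1/m,
\label{eq:puiseux}
\end{equation}
where $|\epsilon_a|\le1/2$ and $\epsilon_a(w)\to0$ as $w\to1$.
\item One of these functions, say $\sigma_1$, is a root of $\chi_0$, is not constant, and is a simple eigenvalue throughout $U$. This uses $d\ge2$ and Lemma \ref{lem:curve}. We write $\bm G_1(w)$ for its projection.
\end{itemize}
Since $|1-h^*(s)|\le\E[H]|s|$, for small $\E[H]$ we have $h^*(\Omega)\subset U$ and $\Phi(\Omega)\subset\Omega$. The map $\phi=h^*\circ\sigma_0$ then sends $U$ into itself, and
\begin{equation}
|1-\phi(w)|\le2\rho|1-w|,\qquad 2\rho<1.
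\label{eq:phi}
\end{equation}

For an open set $O\ni0$, write
\[
\|\bm x\|_O=\sup_{s\in O\cap\Omega}|\bm x(s)|+\sup_{s\in O\cap\Omega_0}\frac{|\bm x(s)-\bm x(0)|}{|s|},
\qquad\|\bm x\|=\|\bm x\|_{\mathbb C}.
\]
Let $X$ be the Banach space of holomorphic row vector functions on $\Omega$ that have a limit $\bm x(0)$ at $0$ and satisfy $\|\bm x\|<\infty$. Let $X_0=\{\bm x\in X:\bm x(0)\bm e=0\}$. Multiplication by an LST with finite mean is bounded on $X$. For $w\in U$,
\begin{equation}
\bm x[\bm B(w)]=\bm x(\sigma_0(w))\bm G_0(w)+\frac1{2\pi i}\oint_{\partial\Delta'}\bm x(s)(s\bm I-\bm B(w))^{-1}\dd s .
\label{eq:split}
\end{equation}
We use (\ref{eq:split}) as the definition at $w=1$. It gives $\bm x[\bm B(1)]\bm e=\bm x(0)\bm e$ and
\[
\big|\bm x[\bm B(w)]-\bm x[\bm B(1)]\big|\le c\|\bm x\|\,|1-w|,
\]
with $c$ depending only on the MAP. Hence $\A$ is bounded on $X$ and preserves $X_0$. Moreover,
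\begin{equation}
\|\A-\A_0\|=O(\E[H]),\qquad\text{where}\quad
\A_0\bm x=\bm x[\bm B(1)]+\bm x[\bm B(0)](\bm P-\bm I).
\label{eq:A0}
\end{equation}

A set has \emph{zero length} if it can be covered by countably many sets whose diameters have an arbitrarily small sum. The next lemma is proved in Appendix \ref{app:limit}.

\begin{lemma}\label{lem:limit}
Let $K_n$ be the closure of $\Phi^n(\Omega)$. If $\E[H]$ is below a positive constant that depends only on the MAP, the following hold.
\begin{itemize}
\item[(i)] The sets $K_n$ decrease to a compact set $K$ of zero length.
\item[(ii)] For each $n$ and each open $O\supset K_n$, there is $c$ such that $\|\T^n\bm x\|\le c\|\bm x\|_O$ for all $\bm x\in X$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:stationary}]
All smallness conditions on $\E[H]$ below depend only on the MAP. Throughout, $\T$, $\Lambda_k$ and $\bm r$ refer to the constant vacation length $V=1$, and $z\in(1-\eta,1)$.

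\smallskip
\emph{Step 1: the reference system.}
Let $\T_0=e^{-s}\A_0$. Then
\[
\T_0^{n+1}\bm x=e^{-s}(\A_0\bm x)\bm\Pi^n,\qquad
\bm\Pi=e^{\bm C+\bm D}-e^{\bm C}+e^{\bm C}\bm P .
\]
The matrix $\bm\Pi$ is stochastic with positive entries, and $(\A_0\bm x)\bm e=0$ for $\bm x\in X_0$. So the norm of $\T_0^n$ on $X_0$ tends to zero. By (\ref{eq:A0}), for small $\E[H]$ a fixed power of $\T$ has norm at most $1/2$ on $X_0$. The series $(I-\T)^{-1}=\sum_{n\ge0}\T^n$ therefore converges on $X_0$, with a norm bounded uniformly in $H$. In particular, $\Lambda=\sum_{k\ge1}\Lambda_k$ is a bounded functional on $X_0$.

Let $\bm\xi$ be the stationary vector of $\bm\Pi$, so that $\bm r^0=e^{-s}\bm\xi$ is fixed by $\T_0$. The stationary round length has a finite mean, so $\bm r\in X$. By (\ref{eq:stationary}),
\[
\bm r-\bm r^0=(I-\T)^{-1}(\T-\T_0)\bm r^0 .
\]
Consequently $\bm b=\A\bm r=e^s\bm r$ tends to $\bm\xi$ uniformly on $\Omega$ as $\E[H]\to0$.

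\smallskip
\emph{Step 2: the choice of $z$.}
For $k\ge1$, consider the path
\begin{equation}
\big(\sigma_0(z),\ \sigma_0(\phi(z)),\ \ldots,\ \sigma_0(\phi^{k-1}(z)),\ t_k\big),
\qquad t_k=\sigma_1(\phi^k(z)).
\label{eq:path}
\end{equation}
We claim that for almost every $z$ and all $k\ge1$:
\begin{itemize}
\item[(a)] $t_k\notin K$;
\item[(b)] the path (\ref{eq:path}) is regular, and no other path of any length ends at $t_k$;
\item[(c)] its vector $\bm u_k$ satisfies $\bm b(t_k)\bm u_k\ne0$.
\end{itemize}
Every entry of (\ref{eq:path}) is a non-constant holomorphic function of $z\in U$. This gives regularity outside a countable set of $z$. Such a function is also locally bi-Lipschitz outside a discrete set, so (a) follows from Lemma \ref{lem:limit}(i).

We turn to uniqueness in (b). Paths that visit $\spec\bm B(0)$ end in a countable set that does not depend on $z$, and $t_k$ avoids this set for all but countably many $z$. Any other path ends at the value at $z$ of one of the countably many holomorphic functions
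\[
\sigma_{a_j}\circ h^*\circ\sigma_{a_{j-1}}\circ\cdots\circ h^*\circ\sigma_{a_0}.
\]
It suffices to show that only the indices of (\ref{eq:path}) make this function identically equal to $\sigma_1\circ\phi^k$.

Suppose that the two functions are identical, and put $a=a_j$. Then $a\ge1$, $\sigma_a$ is not constant, and $\gamma_a=\gamma_1$. Let $z\uparrow1$. By (\ref{eq:puiseux}), the argument of $\sigma_a$ tends to $1$. If an earlier index were nonzero, this argument would stay in $\phi^i(h^*(\Delta'))$ for some $i$, which is a compact subset of the open unit disc. All earlier indices are thus zero, and $\sigma_a\circ\phi^j=\sigma_1\circ\phi^k$. Since $1-\phi^j(z)\sim\rho^j(1-z)$, (\ref{eq:puiseux}) yields
\[
\kappa_a=\kappa_1,\qquad|\beta_a/\beta_1|=\rho^{(k-j)\kappa_1}.
\]
There are finitely many ratios $\beta_a/\beta_1$, so for small $\rho$ this forces $j=k$. Then $a=1$, which proves (b).

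For (c), note that $\bm G_0(w)$ is a positive matrix for real $w\in U$, and that $\bm G_0$ and $\bm G_1$ have rank one. It is therefore enough that neither of the holomorphic functions
\[
w\mapsto\bm b(\sigma_1(w))\bm G_1(w),\qquad w\mapsto\bm G_1(\phi(w))\bm G_0(w)
\]
vanishes identically on $U$. By Lemma \ref{lem:curve}, we can fix a real $w^\circ\in U$ with $\bm\xi\bm G_1(w^\circ)\ne\bm0$. By Step 1, the first function is nonzero at $w^\circ$ for small $\E[H]$. Lemma \ref{lem:curve} also shows that $\bm G_1(w)\bm G_0(w^\circ)$ vanishes for only finitely many $w\in U$. By (\ref{eq:phi}), for small $\E[H]$ the point $\phi(w^\circ)\in U$ is closer to $1$ than all of them. So the second function is nonzero at $w^\circ$ as well.

We now fix $z$ with properties (a)--(c).

\smallskip
\emph{Step 3: differentiation.}
Let $S$ be sufficient. Let $v_1^*$ and $v_2^*$ be LSTs with finite means that agree on $S$, and put $f=v_1^*-v_2^*$. For $t\ge0$ and $\theta\in[0,1]$, the LSTs
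\[
v_{i,\theta}^*(s)=e^{-s}+\theta g_i(s),\qquad g_i(s)=e^{-ts}v_i^*(s)-e^{-s},\qquad i=1,2,
\]
also agree on $S$, so they give the same $\ell_E^*(z)$. Let $\bm r_{i,\theta}$ be the corresponding stationary solutions. For small $\theta$, (\ref{eq:stationary}) gives
\[
\bm r_{i,\theta}-\bm r=\theta\,(I-v_{i,\theta}^*\A)^{-1}(g_i\bm b)\quad\text{in }X_0 .
\]
The right derivative of $\ell_E^*(z)$ at $\theta=0$ is thus $\Lambda(g_i\bm b)$. Subtracting, we find $\Lambda(e^{-ts}f\bm b)=0$ for all $t\ge0$. Expansion in powers of $t$ yields
\begin{equation}
\Lambda(pf\bm b)=0\qquad\text{for every polynomial }p(s).
\label{eq:annihilate}
\end{equation}

\smallskip
\emph{Step 4: isolating one path.}
Fix $k$, and let $K'$ consist of $K$ and of all ends of paths except $t_k$. Paths of length $n+1$ end in $K_n$, so ends can accumulate only in $K$. By (a), $K'$ is a compact set of zero length that does not contain $t_k$. Almost every horizontal or vertical line misses $K'$, so its complement is connected. By Runge's theorem \cite{Rudin}, there is a polynomial $p$ with $p(t_k)=1$ and $|p|<1/2$ on $K'$.

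The open set $O=\{|p|<1/2\}$ contains $K_n$ for some $n\ge k+1$. Put $\bm x_j=p^jf\bm b$. Since $f(0)=0$, we have $\|\bm x_j\|_O\le2^{-j}\|f\bm b\|$. By (\ref{eq:annihilate}),
\[
0=\Lambda(\bm x_j)=\sum_{i=1}^n\Lambda_i(\bm x_j)+\Lambda(\T^n\bm x_j).
\]
Let $j\to\infty$. The last term tends to zero by Lemma \ref{lem:limit}(ii). In the finite sum, every value or derivative of $\bm x_j$ at an end other than $t_k$ tends to zero. By (b) and Lemma \ref{lem:paths}, what remains is
\[
0=f(t_k)\,\bm b(t_k)\bm u_k\prod_{i=0}^{k-1}e^{-\sigma_0(\phi^i(z))}.
\]
Hence $f(t_k)=0$ for every $k$, by (c). By (\ref{eq:puiseux}) and (\ref{eq:phi}), the points $t_k$ differ from $\gamma_1$ and converge to $\gamma_1\in\Cp$. The identity theorem gives $f=0$, so $S$ is a uniqueness set.
\end{proof}

\section{A solvable queue with non-Poisson arrivals}\label{sec:example}

Let a Poisson stream of rate $\lambda$ pass through a holding place for one customer. Each customer is held for an exponential time whose rate is $\mu_1$ or $\mu_2$ with equal probabilities, where $\lambda<\mu_1<\mu_2$. If the next customer comes earlier, the held customer is released at that moment. The releases form a MAP with
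\begin{equation}
\bm C=\begin{pmatrix}-\lambda&\lambda/2&\lambda/2\\0&-\gamma_1&0\\0&0&-\gamma_2\end{pmatrix},
\qquad
\bm D=\begin{pmatrix}0&0&0\\\mu_1&\lambda/2&\lambda/2\\\mu_2&\lambda/2&\lambda/2\end{pmatrix},
\qquad\gamma_j=\lambda+\mu_j .
\label{eq:example}
\end{equation}
The first rows of $\bm C\bm D$ and $\bm D\bm C$ differ. The last two entries of $\bm\pi$ are $\lambda/(2\gamma_1)$ and $\lambda/(2\gamma_2)$, and the arrival rate is $\lambda$. In steady state, the arrival intensity just after an arrival is
\[
\frac{\bm\pi\bm D^2\bm e}{\lambda}=\lambda\,\frac{(\gamma_1+\gamma_2)^2}{4\gamma_1\gamma_2}>\lambda .
\]
So the process is not Poisson, and this intensity grows without bound as $\mu_2\to\infty$.

Direct multiplication shows that $(-w,1,0)$ and $(-w,0,1)$ are left eigenvectors of $\bm B(w)$ for the eigenvalues $\gamma_1$ and $\gamma_2$. The third eigenvalue is $\lambda-\lambda w$, with right and left eigenvectors
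\[
\bm u(w)=\begin{pmatrix}1\\w\\w\end{pmatrix},\qquad
\bm g(w)=\frac12\bigg(\sum_{j=1}^2\frac{\mu_j}{\mu_j+\lambda w},\ \frac{\lambda}{\mu_1+\lambda w},\ \frac{\lambda}{\mu_2+\lambda w}\bigg),
\]
which satisfy $\bm g(w)\bm u(w)=1$. Thus $d=1$, and only one eigenvalue moves with $w$. Since $\gamma_j>2\lambda$, the three eigenvalues are distinct on a neighborhood of the closed unit disc. The projections $\bm F_j(w)=\bm G(w,\gamma_j)$ are holomorphic there.

As in \cite{Takine26}, let $a_H^*(w)=h^*(\lambda-\lambda w)$ and $a_V^*(w)=v^*(\lambda-\lambda w)$. Let $\psi_k$ be the $k$th iterate of $a_H^*$, with $\psi_0(w)=w$. For row vectors $\bm c_0,\bm c_1,\bm c_2$, define
\begin{align*}
\varphi(w)&=a_V^*(w)\,\bm g(a_H^*(w))\bm u(w)
=\frac{a_V^*(w)}2\sum_{j=1}^2\frac{\mu_j+\lambda w}{\mu_j+\lambda a_H^*(w)},\\
\zeta(w)&=a_V^*(w)\Big[\bm c_0\big(a_H^*(w)\bm P-\bm I\big)+\sum_{j=1}^2\bm c_j\bm F_j(a_H^*(w))\Big]\bm u(w).
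\end{align*}

\begin{theorem}\label{thm:example}
For the MAP (\ref{eq:example}) and any $H$ and $V$ with $0<\rho<1$ and $\E[V]<\infty$,
\begin{align}
\bm\ell_E^*(z)&=y(z)\bm g(z)+\bm c_1\bm F_1(z)+\bm c_2\bm F_2(z),\qquad|z|<1,
\label{eq:solution}\\
y(z)&=\prod_{k=0}^\infty\varphi(\psi_k(z))+\sum_{n=0}^\infty\zeta(\psi_n(z))\prod_{k=0}^{n-1}\varphi(\psi_k(z)).
\label{eq:y}
\end{align}
Here $(\bm c_0,\bm c_1,\bm c_2)$ is the unique solution of the nine linear equations obtained by inserting (\ref{eq:solution}) and (\ref{eq:y}) into
\begin{equation}
\bm c_0=\bm\ell_E^*(0),\qquad
\bm c_j=v^*(\gamma_j)\big[\bm\ell_E^*(h^*(\gamma_j))+\bm c_0(h^*(\gamma_j)\bm P-\bm I)\big],\quad j=1,2.
\label{eq:linear}
\end{equation}
\end{theorem}

\begin{proof}
We work in the Banach algebra of power series with norm $\|\sum_if_iw^i\|_1=\sum_i|f_i|$. The function $\psi_k$ is a PGF with mean $\rho^k$, so $\|1-\psi_k\|_1=2(1-\psi_k(0))\le2\rho^k$. It follows that
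\[
\|f\circ\psi_k-f(1)\|_1\le2\rho^k\sum_ii|f_i| .
\]
The last sum is finite for $f=\varphi$ and $f=\zeta$, because $H$ and $V$ have finite means. Also $\varphi(1)=1$, and $\zeta(1)=0$ because $\bm P\bm e=\bm e$ and $\bm F_j(1)\bm e=\bm0$. So for any $\bm c_0,\bm c_1,\bm c_2$, the right-hand side of (\ref{eq:y}) converges in norm. Iteration shows that it is the only continuous solution on the closed unit disc of
\begin{equation}
y(w)=\varphi(w)\,y(a_H^*(w))+\zeta(w),\qquad y(1)=1.
\label{eq:scalar}
\end{equation}

Take the stationary $\bm r$, and put $\bm c_0=\bm\ell_E^*(0)$, $\bm c_j=\bm r(\gamma_j)$ and $y(w)=\bm r(\lambda-\lambda w)\bm u(w)$. The spectral decomposition of $\bm r[\bm B(z)]$ is (\ref{eq:solution}). The equation $\bm r=\T\bm r$ at $s=\gamma_j$ gives (\ref{eq:linear}). The same equation at $s=\lambda-\lambda w$, multiplied by $\bm u(w)$, gives (\ref{eq:scalar}) and hence (\ref{eq:y}).

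For uniqueness, take any real solution of the linear system, whose coefficients are real. Let $\bm x(z)$ be the resulting right-hand side of (\ref{eq:solution}), and put
\[
\tilde{\bm r}(s)=v^*(s)\big[\bm x(h^*(s))+\bm x(0)(h^*(s)\bm P-\bm I)\big].
\]
Then $\tilde{\bm r}(\gamma_j)=\bm c_j$ by (\ref{eq:linear}), and $\tilde{\bm r}(\lambda-\lambda w)\bm u(w)=y(w)$ by (\ref{eq:scalar}). Hence $\tilde{\bm r}[\bm B(w)]=\bm x(w)$. This says that the coefficients of $\bm x$ form a finite signed measure that is invariant for the embedded chain. Its positive and negative parts are invariant too, so it is a multiple of the stationary distribution. Its mass is $\bm x(1)\bm e=y(1)=1$. Thus $\bm x=\bm\ell_E^*$, and (\ref{eq:linear}) determines $\bm c_0,\bm c_1,\bm c_2$.
\end{proof}

\begin{corollary}
For the MAP (\ref{eq:example}), any $H$ with $0<\rho<1$ and any $z\in[0,1)$, we have $R_n(z,H)\le4n-1$, and some sufficient set is not a uniqueness set.
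\end{corollary}

\begin{proof}
Every end of a path lies on the orbit of $\lambda-\lambda z$, $\gamma_1$, $\gamma_2$ or $\lambda$ under the map $s\mapsto\lambda-\lambda h^*(s)$. Paths of length at most $n$ reach at most $n$ points of each of the first three orbits and $n-1$ points of the last. All eigenvalues are simple, so no derivatives of $v^*$ occur. This proves the first claim. Theorem \ref{thm:example} reads $v^*$ only on these four orbits. They are positive and have finite sums, since $0<\lambda-\lambda h^*(s)\le\rho s$ for $s>0$. The second claim now follows from Lemma \ref{lem:blaschke}.
\end{proof}

By Lemma \ref{lem:degree}(c) and Theorems \ref{thm:transient} and \ref{thm:stationary}, three is the smallest number of phases for which a non-Poisson MAP can have either property for all $H$ and $z$.

\section{Remarks on the scope of the results}

In the batch-service queue of \cite[Section 4]{Takine26}, the queue lengths at service completions form the same embedded chain. All three theorems therefore apply to that queue with MAP arrivals.

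The lower bounds concern exact formulas that hold for general vacation distributions. They do not restrict numerical approximation, or formulas for a parametric family such as exponential vacations. Theorem \ref{thm:transient}(ii) holds for service time distributions arbitrarily close to any given one, but it is not asserted for every distribution. Theorem \ref{thm:stationary} is proved only in light traffic, and only for evaluation points that do not depend on $V$. Finally, we have shown that $d=1$ is necessary for a general formula of Takine's size. We have not determined which MAPs with $d=1$ admit one.

\appendix

\section{Proof of Lemma \ref{lem:degree}}\label{app:degree}

If $d=1$, then $\sigma_0$ is a polynomial. As an eigenvalue of $\bm B(w)$ it grows at most linearly, so it equals $\lambda-\lambda w$. Conversely, if $\sigma_0(w)=\lambda-\lambda w$, then $s-\lambda+\lambda w$ divides $\chi$, and $d=1$.

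(a) Let $\bm D=\operatorname{diag}(\lambda_i)$. The Perron eigenvalue $-\sigma_0(w)$ is at least $C_{ii}+w\lambda_i$ for every $i$. Since $\max_i\lambda_i>\lambda$, it differs from $\lambda w-\lambda$ for large $w$.

(b) Let the interarrival LST be $p/q$ in lowest terms, so that $\deg p<\deg q$. As $\bm D$ has rank one,
\[
\chi(w,s)=\frac{\det(s\bm I+\bm C)}{q(-s)}\,\big(q(-s)-wp(-s)\big).
\]
The first factor is a polynomial. The second is irreducible and vanishes at $(1,0)$.

(c) Suppose that $m=2$ and $d=1$. Take a basis in which $\bm C+\bm D$ is diagonal with first entry $0$. In this basis the first diagonal entry of $\bm D-\lambda\bm I$ is $\bm\pi\bm D\bm e-\lambda=0$. The matrix $\bm C+\bm D+(w-1)(\bm D-\lambda\bm I)$ is singular for all $w$, so one off-diagonal entry of $\bm D$ vanishes in this basis. That is, $\bm D\bm e=\lambda\bm e$ or $\bm\pi\bm D=\lambda\bm\pi$. In both cases,
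\[
\bm\pi e^{\bm Cx_1}\bm D\cdots e^{\bm Cx_k}\bm D\bm e=\lambda^ke^{-\lambda(x_1+\cdots+x_k)},
\]
so the stationary MAP is Poisson. See \cite{BG00} for general conditions of this kind.

(d) Among polynomials of total degree $m$ that are monic in $s$, the reducible ones form an algebraic set. By (b), the Erlang renewal process of order $m$ gives a polynomial $\chi$ outside this set.

\section{Proof of Lemma \ref{lem:blaschke}}\label{app:blaschke}

Let $s_k>0$ and $\sum_ks_k<\infty$, and put
\[
f(s)=\frac{s^5}{(1+s)^6}\prod_k\frac{s-s_k}{s+s_k}.
\]
The product converges on $\{\operatorname{Re}s\ge0\}\setminus\{0\}$ and has modulus at most one there. So $f$ is a nonzero element of the Hardy space $H^2(\Cp)$, and it is real on the real axis. By the Paley-Wiener theorem \cite{Rudin}, it is the Laplace transform of a real function $\nu\in L^2(0,\infty)$.

At $s=iy$ the product equals $e^{i\vartheta(y)}$, where $\vartheta(y)=2\sum_k\arctan(s_k/y)$. We have $|\vartheta'(y)|\le c|y|^{-2}$ and $|\vartheta''(y)|\le c|y|^{-3}$. Hence $f(iy)$ is twice continuously differentiable, with derivatives in $L^2$. This gives $(1+x^2)\nu\in L^2$, and so $(1+x)\nu\in L^1$. Also $\int\nu=f(0+)=0$. After normalization by the same constant, the positive and negative parts of $\nu$ are two different probability densities with finite means. Their LSTs agree at every $s_k$.

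\section{Proof of Lemma \ref{lem:limit}}\label{app:limit}

The formula for $\Phi$ extends to $\overline\Omega$, where it is continuous in the Hausdorff metric. Hence $\Phi(K_n)=K_{n+1}\subset K_n$ and $0\in K_n$. By compactness, $K\subset\Phi(K)$. Also $K\subset\overline\Omega_0\cup\Delta'$.

\smallskip
(i) Every $s_0\in K$ has predecessors $s_1,s_2,\ldots\in K$ with $s_i\in\Phi(s_{i+1})$. We discard the countably many points obtained from $\mathcal E\cup\{0\}$ by applying $\Phi$ zero or more times. For a remaining point $s_0$, no $s_i$ belongs to $\mathcal E\cup\{0\}$.

If $s_i\in\overline\Omega_0$, then $s_i=\sigma_0(h^*(s_{i+1}))$, and so $|s_i|\le2\rho|s_{i+1}|$. If this held for all large $i$, some $s_i$ would be zero. Therefore infinitely many $s_i$ lie in $\Delta'$. Successive visits to $\Delta'$ are related by the maps
\[
f_{a,j}=\sigma_a\circ\phi^j\circ h^*,\qquad a\ge1,\quad j\ge0.
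\]
Each of them is holomorphic on $\Delta$ and takes its values in a single disc of $\Delta'$. By (\ref{eq:puiseux}) and (\ref{eq:phi}), $|f_{a,j}-\gamma_a|\le c(2\rho)^{(j+1)/m}$ on $\Delta$, with $c$ depending only on the MAP. By Cauchy's estimate, $f_{a,j}$ has Lipschitz constant at most $c\delta^{-1}(2\rho)^{(j+1)/m}$ on each disc of $\Delta'$. For small $\rho$, these constants sum to at most $1/2$.

The remaining points of $K\cap\Delta'$ are covered by the images of the discs under $n$-fold compositions of these maps. The diameters of the images sum to $O(2^{-n})$, so these points form a set of zero length. The remaining points of $K\setminus\Delta'$ lie in the images of this set under the countably many Lipschitz maps $\sigma_0\circ\phi^j\circ h^*$. This proves (i).

\smallskip
(ii) It suffices to show that for each open $O\supset K_{j+1}$ there are an open $O'\supset K_j$ and a constant $c$ with $\|\A\bm x\|_{O'}\le c\|\bm x\|_O$. Indeed, multiplication by $v^*$ is bounded in these seminorms, and we can apply this inequality for $j=n-1,\ldots,0$.

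By continuity, choose $O'$ and $\varrho\in(0,\delta/2)$ so that $O$ contains the closed disc of radius $\varrho$ about every point of $\Phi(s)$, for all $s\in O'\cap\overline\Omega$. Let $w=h^*(s)$. In (\ref{eq:split}), replace $\partial\Delta'$ by the boundary of the union of the discs of radius $\varrho$ about the eigenvalues of $\bm B(w)$ in $\Delta'$. On this contour the resolvent is $O(\varrho^{-m})$. We treat $\bm x[\bm B(0)]$ in the same way. This gives $|\A\bm x(s)|\le c\|\bm x\|_O$ on $O'\cap\Omega$, which also bounds the difference quotient when $s$ is bounded away from zero.

For small $|s|$, we use the fixed contour that belongs to $w=1$. On it, the resolvent is Lipschitz in $w$. Furthermore,
\[
|\bm x(\sigma_0(w))-\bm x(0)|\le2\lambda|1-w|\,\|\bm x\|_O,\qquad|1-w|\le\E[H]|s| .
\]
Hence $|\A\bm x(s)-\A\bm x(0)|\le c|s|\,\|\bm x\|_O$, which completes the proof.

\end{document}
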